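\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}[1]{[\![#1]\!]}
\newcommand{\BS}{\mathsf{BalancedSamp}}
\newcommand{\UB}{\mathsf{UnifBalanced}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A short analysis of private, secure, federated U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
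We revisit the protocol of Sinh and Ramon, in which $n$ parties privately estimate a U-statistic of degree $k$ from a balanced sample of $k$-tuples. Their error bound is false as stated. We give short, self-contained proofs of corrected bounds, together with the security, privacy and communication guarantees.

For degree $2$ and a fixed dataset, two matrix traces give a bound for their own sampler. On regular graphs it is sharp, and exceeds the claimed bound by a factor $1+O(1/n)$. On average over i.i.d.\ data, the claimed subsampling bound holds with its original constant: for every balanced graph in degree $2$, and for a uniformly random balanced hypergraph in any degree.
\end{abstract}

\section{Introduction}

A U-statistic \cite{hoeffding} estimates the mean of a symmetric kernel $f$ of $k$ arguments by averaging it over the $N=\binom nk$ subsets of size $k$ of a sample. Kendall's $\tau$ and the Gini mean difference are examples with $k=2$. When each instance belongs to a different party, every evaluation of $f$ requires a secure computation, so one keeps only $m$ of the $N$ tuples. The noise needed for differential privacy (DP) grows with the largest number of tuples containing one party, so these tuples should be spread evenly. This paper concerns the accuracy of the resulting estimate.

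\subsection{Related works}

Bell et al.\ \cite{bell} and Ghazi et al.\ \cite{ghazi} treat degree $2$, mainly under local DP. Chaudhuri et al.\ \cite{chaudhuri} treat general degree with a trusted curator.

Sinh and Ramon \cite{sr} obtain central DP through multi-party computation. Their utility result for $k=2$ \cite[Lemma D.3]{sr} says that, for a kernel with values in $[0,1]$ and tuples drawn by their algorithm $\BS$, the variance of the output is at most
\begin{equation}\label{eq:claimed}
\frac{N-m}{4m(N-1)}+\frac{2k^2(\Delta f)^2}{n^2\epsilon^2}.
\end{equation}
Their Section~4 states the same two bounds for every $k$, and bounds the variance of the complete U-statistic by $4/n$. Their proof fixes the data and computes the variance under uniform sampling without replacement. It then asserts, by appeal to stratification, that balanced sampling does at least as well. This last step fails (Appendix~\ref{app:counter}).

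Incomplete U-statistics go back to Blom \cite{blom}. For i.i.d.\ data their variance is determined by the overlaps between tuples, and regular designs minimize it when $k=2$ \cite[Section~4.3]{lee}. Our averaged bound for $k=2$ is this classical argument. For $k>2$ regularity is not sufficient; see Miglioli and Awan \cite{ma} for a recent account and constructions. Ke \cite{ke} proves concentration around the population mean for arbitrary designs.

For higher degree we redistribute the edges at two vertices while fixing all others. This operation is known as a Curveball trade \cite{strona,carstens} and as the shuffling coupling \cite{cook}. Espuny D\'iaz et al.\ \cite{ejko} use other switchings to estimate edge correlations in random regular hypergraphs asymptotically. We need an exact monotonicity statement, which we prove directly.

\subsection{Contributions}

\begin{itemize}
\item For degree $2$, we replace the variance expansion and the stratification step of \cite{sr} by two trace identities (Claim~\ref{cl:trace}).
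\item For every $n$, $k$ and $m$, we prove the first term of \eqref{eq:claimed} on average over i.i.d.\ data, when the tuples form a uniformly random balanced hypergraph (Claim~\ref{cl:avg}).
\item We show by examples that the statements of \cite{sr} need correcting. One case remains unsettled. For $k\ge3$ and the exact law of $\BS$, we bound the total error, but our separate bound on the subsampling error is weaker than \eqref{eq:claimed} by a factor of up to $4\lceil km/n\rceil$.
\end{itemize}

Sections~\ref{sec:back} and~\ref{sec:prot} fix notation and recall the protocol. Section~\ref{sec:prop} states its properties, and Section~\ref{sec:comp} compares them with \cite{sr}. The appendices contain the proofs.

\section{Background}\label{sec:back}

\paragraph{Notations}
Throughout, $2\le k<n$ and $1\le m\le N$. Let $C=C^n_k$ be the family of $k$-subsets of $[n]=\{1,\dots,n\}$. We regard $E\subseteq C$ with $|E|=m$ as a hypergraph with degrees $d_1,\dots,d_n$. It is \emph{balanced} if any two degrees differ by at most one. Put
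\[
D=\lceil km/n\rceil,\qquad \theta=D-km/n\in[0,1).
\]
We write $I$, $J$ and $\one$ for the identity matrix, the all-ones matrix and the all-ones vector.

\paragraph{U-statistics}
Party $i$ holds $x_i$. For a symmetric kernel $f$, let
\[
U_{f,E}=\frac1{|E|}\sum_{e\in E}f(x_e),\qquad x_e=(x_i)_{i\in e}.
\]
Unless we condition on $x$, the $x_i$ are i.i.d., and $U_f=\esp f(x_{[k]})$.

\paragraph{Secret sharing}
Values are encoded in $\mathbb Z_{2^\ell}$. An additive sharing $\sh a$ is a uniformly random vector with sum $a$. Any proper subset of its coordinates is uniform and independent of $a$. As in \cite{sr}, the error analysis ignores rounding and overflow.

\paragraph{Differential privacy}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\proba[\mathcal A(x)\in O]\le e^\epsilon\proba[\mathcal A(x')\in O]+\delta$ for all $O$ and all $x,x'$ differing in one entry. The sensitivity $\Delta f$ is the largest change in $f$ caused by replacing one argument. Adding Laplace noise of scale $s/\epsilon$, which has variance $2s^2/\epsilon^2$, makes any query of sensitivity at most $s$ satisfy $\epsilon$-DP \cite{dmns}.

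\section{The protocol}\label{sec:prot}

\paragraph{Threat model}
Channels are secure. A static, semi-honest adversary controls the aggregator and at most $n-1$ parties. This includes both threat models of \cite{sr}.

\paragraph{Partial U-statistic}
$\BS$ gives every vertex $D$ credits. It repeatedly draws $k$ distinct vertices, weighted by their remaining credits, inserts this edge into the set $E$, and charges each of its vertices one credit. It stops when $|E|=m$ and restarts if it gets stuck. We also consider $\UB$, the uniform law on balanced hypergraphs with $m$ edges (Appendix~\ref{app:bal}). Both have the following property.

\begin{definition}[Admissible sampler]
A random $E\subseteq C$ is \emph{admissible} if it is independent of the data, has $m$ edges and degrees at most $D$, and its law is invariant under permutations of $[n]$.
\end{definition}

When $\theta=0$, an admissible $E$ is regular, and hence balanced.

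\paragraph{Main protocol}
Given the public set $E$, the protocol of \cite{sr} has four phases.
\begin{enumerate}[nosep]
\item \emph{Sharing.} For each $e\in E$, each $i\in e$ shares $x_i$ among the members of $e$.
\item \emph{Computing.} The members of each $e$ call $\mathcal F_f$ on these shares and obtain $\sh{f(x_e)}$.
\item \emph{Noise.} All parties call $\mathcal F_{\rm noise}$ and obtain $\sh\eta$.
\item \emph{Aggregation.} Party $i$ sends $z_i=\sh\eta_i+\sum_{e\in E:\,i\in e}\sh{f(x_e)}_i$ to the aggregator, who publishes $\hat U_{f,E}=\frac1m\sum_i z_i$.
\end{enumerate}

\paragraph{Functionalities}
As in \cite{sr}, $\mathcal F_f$ and $\mathcal F_{\rm noise}$ are ideal and return fresh sharings. The noise $\eta$ is drawn independently and calibrated to give $(\epsilon,\delta)$-DP at sensitivity $D\Delta f$. One call costs $\mathsf C^C_f$, respectively $\mathsf C^C_\eta$, bits and $\mathsf C^R_f$, respectively $\mathsf C^R_\eta$, rounds.

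\section{Properties}\label{sec:prop}

We distinguish the subsampling error on a given dataset from its average:
\[
E_{inc}(x)=\esp\big[(U_{f,E}-U_{f,C})^2\mid x\big],\qquad E_{inc}=\esp\,E_{inc}(x).
\]
The other errors are $E_{tot}=\esp(\hat U_{f,E}-U_f)^2$, $E_{sample}=\var U_{f,C}$ and $E_{DP}=\var(\eta/m)$.

\begin{theorem}\label{thm:main}
Let $E$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item The protocol outputs $U_{f,E}+\eta/m$, is perfectly secure in the $(\mathcal F_f,\mathcal F_{\rm noise})$-hybrid model, and is $(\epsilon,\delta)$-DP. It sends $mk(k-1)\ell+m\mathsf C^C_f+\mathsf C^C_\eta+n\ell$ bits in $\max(\mathsf C^R_f,\mathsf C^R_\eta)+2$ rounds.
\end{enumerate}
Suppose further that $f$ takes values in $[0,1]$ and that $\eta$ is Laplace noise of scale $D\Delta f/\epsilon$.
\begin{enumerate}[label=(\alph*),resume]
\item We have $\var(\hat U_{f,E}\mid x)=E_{inc}(x)+E_{DP}$, where $E_{DP}=2(D\Delta f)^2/(m\epsilon)^2$. If $\theta=0$, then $E_{DP}=2k^2(\Delta f)^2/(n\epsilon)^2$.
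\item If $k=2$ and $n\ge4$, then for every dataset $x$,
\[
E_{inc}(x)\le\frac{\max\{N-m,\ \theta N\}}{4m(N-n)}.
\]
\item We have $E_{tot}=E_{sample}+E_{inc}+E_{DP}$, with
\[
E_{sample}\le\frac k{4n},\qquad E_{sample}+E_{inc}\le\frac D{4m}.
\]
\item If $k=2$ and $E$ is balanced, or if $k$ is arbitrary and $E\sim\UB$, then
\[
E_{inc}\le\frac{N-m}{4mN}\le\frac{N-m}{4m(N-1)}.
\]
\end{enumerate}
\end{theorem}

Parts (b) and (c) are the corrected form of \cite[Lemma D.3]{sr}. The next statement, which the theorem does not use, covers fixed datasets in higher degree.

\begin{proposition}\label{prop:fixed}
Let $E$ be admissible and let $f$ take values in $[0,1]$. Put $c=1$ if $E\sim\UB$, and $c=D$ otherwise. For every $k$ and every dataset $x$,
\[
E_{inc}(x)\le c\,\frac{\min\{m,N-m\}}{2m^2}\le c\,\frac{N-m}{mN}.
\]
\end{proposition}

\section{Comparison}\label{sec:comp}

\paragraph{Statements}
Part (a) contains Lemmas C.1--C.3 of \cite{sr}. Table~\ref{tab} compares the error bounds. If $\theta=0$ and $k\le16$, part (d) alone implies the bound on $E_{tot}$ claimed in \cite{sr}, for $\BS$ itself. If $\theta=0$ and $k=2$, parts (b) and (e) give \eqref{eq:claimed} for $\BS$ on average over the data.

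\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
Quantity & Claimed in \cite{sr} & Proved here & Status of the claim\\
\midrule
$E_{inc}(x)$, $k=2$, $\theta=0$ & $\frac{N-m}{4m(N-1)}$ & $\frac{N-m}{4m(N-n)}$ & false; our bound is attained\\
$E_{inc}$, under (e) & $\frac{N-m}{4m(N-1)}$ & $\frac{N-m}{4mN}$ & true\\
$E_{DP}$, $\Delta f>0$ & $\frac{2k^2(\Delta f)^2}{n^2\epsilon^2}$ & $\frac{2D^2(\Delta f)^2}{m^2\epsilon^2}$ & true exactly when $\theta=0$\\
$E_{sample}$ & $\frac4n$ & $\frac k{4n}$ & true for $k\le16$, false for $k>32$\\
\bottomrule
\end{tabular}
\caption{Error bounds. The counterexamples are in Appendix~\ref{app:counter}.}\label{tab}
\end{table}

\paragraph{Proofs}
The proof of (c) needs no joint inclusion probabilities and no comparison with a second sampler. Symmetry leaves two unknown eigenvalues, and two traces bound them. The proof of (e) also computes no joint probabilities: it uses only their order. The security proof alters a single message of an ordinary run.

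\section{Conclusion}

The degree-$2$ rate $O(1/m+1/(n\epsilon)^2)$ of \cite{sr} is valid for $m\ge n/2$, and its proof uses only symmetry and the degree bound. Their subsampling constant is valid in every degree after averaging over the data, if the balanced hypergraph is uniform. We leave open whether (e) holds for the law of $\BS$ when $k\ge3$ or $\theta>0$.

\appendix

\section{Analysis of the protocol}\label{app:prot}

We prove Theorem~\ref{thm:main}(a). The correctness, sensitivity and cost calculations are those of \cite{sr}, and the simulator is the usual one for secure summation.

\paragraph{Correctness}
Each share of $\eta$ and of each $f(x_e)$ enters exactly one $z_i$. Hence $Z:=\sum_i z_i=\eta+\sum_{e\in E}f(x_e)$.

\paragraph{Security}
Fix $E$, the inputs and an honest party $h$. Let $V$ be the adversary's view with $z_h$ and the output omitted. On an edge with an honest member, the adversary receives only proper subsets of the fresh sharings of honest inputs and of $f(x_e)$, and these are uniform. The other edges involve only its own inputs. The shares $\sh\eta_i$ with $i\ne h$ are uniform, and independent of $\eta$ and of Phases 1 and 2. They therefore mask the remaining honest messages $z_i$.

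Thus $V$ is independent of $Z$, and its law does not depend on the honest inputs. Given $Z$, the simulator generates $V$ by running the protocol with dummy honest inputs, and sets $z_h=Z-\sum_{i\ne h}z_i$. This reproduces the joint law of the view and the output exactly.

\paragraph{Privacy}
Replacing one input changes at most $D$ terms of $\sum_{e\in E}f(x_e)$, each by at most $\Delta f$. So $Z$ is $(\epsilon,\delta)$-DP for every $E$, and $E$ is independent of the data.

\paragraph{Communication complexity}
The four phases cost $mk(k-1)\ell$, $m\mathsf C^C_f$, $\mathsf C^C_\eta$ and $n\ell$ bits. The first and last take one round each, and the other two run in parallel.\qed

\section{Proofs for the mean squared error}\label{app:mse}

\subsection{The effect of the noise}

Invariance gives $\proba[e\in E]=m/N$, so $\esp[U_{f,E}\mid x]=U_{f,C}$ and $E_{inc}(x)=\var(U_{f,E}\mid x)$. The noise is independent and centered, with variance $2(D\Delta f/\epsilon)^2$. This proves (b).

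\subsection{The effect of subsampling a fixed dataset}

Let $\Gamma$ be the covariance matrix of $(\indic[e\in E])_{e\in C}$, and let $y_e=f(x_e)-\frac12$. Since $|E|$ is constant, $\Gamma\one=0$ and
\begin{equation}\label{eq:quad}
E_{inc}(x)=\frac{y^\top\Gamma y}{m^2}\le\frac N{4m^2}\,\lambda_{\max}(\Gamma).
\end{equation}
Part (c) follows from the next claim. The eigenspaces in its proof are the standard ones of the triangular association scheme; see \cite{bm} for the general method.

\begin{claim}\label{cl:trace}
If $k=2$ and $n\ge4$, then $\displaystyle\lambda_{\max}(\Gamma)\le\frac{m\max\{1-m/N,\ \theta\}}{N-n}$.
\end{claim}

\begin{proof}
Let $M$ be the $n\times N$ incidence matrix of the complete graph. Since $MM^\top=(n-2)I+J$, the matrix $M^\top M$ has two eigenvalues on $\one^\perp$: the value $0$ with multiplicity $N-n$, and $n-2$ with multiplicity $n-1$. By invariance, $\Gamma_{ee'}$ depends only on $(M^\top M)_{ee'}=|e\cap e'|\in\{0,1,2\}$. So $\Gamma$ is a linear combination of $I$, $J$ and $M^\top M$, and acts on these two eigenspaces by scalars $\lambda,\mu\ge0$. Taking traces,
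\begin{align*}
(N-n)\lambda+(n-1)\mu&=\tr\Gamma=m(1-m/N),\\
(n-1)(n-2)\mu&=\tr(M\Gamma M^\top)=\textstyle\sum_i\var d_i\le 2mD-(2m)^2/n=2m\theta,
\end{align*}
where we used $\sum_i d_i^2\le D\sum_i d_i=2mD$. The first line bounds $\lambda$. The second bounds $\mu$, because $(n-1)(n-2)>2(N-n)$.
\end{proof}

\subsection{The effect of the finite sample}

We derive the facts we need from \cite{hoeffding,blom}. For $S\subseteq[k]$, let $g_S=\esp[f(x_{[k]})\mid x_S]-U_f$ and $\zeta_{|S|}=\esp g_S^2$. Conditioning on the shared variables gives
\[
\esp[g_Sg_{S'}]=\zeta_{|S\cap S'|},\qquad \cov\big(f(x_e),f(x_{e'})\big)=\zeta_{|e\cap e'|}.
\]
Write $S+a$ for $S\cup\{a\}$. For $|S|=j$ and distinct $a,b\notin S$, expanding the squares gives
\[
\zeta_{j+1}-\zeta_j=\esp(g_{S+a}-g_S)^2,\qquad
\zeta_{j+2}-2\zeta_{j+1}+\zeta_j=\esp(g_{S+a+b}-g_{S+a}-g_{S+b}+g_S)^2.
\]
So $\zeta_j$ is nondecreasing and convex in $j$. As $\zeta_0=0$ and $\zeta_k\le\frac14$, we get $\zeta_j\le j/(4k)$. For fixed $E$, therefore,
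\begin{equation}\label{eq:overlap}
\var U_{f,E}=\frac1{m^2}\sum_{e,e'\in E}\zeta_{|e\cap e'|}\le\frac{\sum_i d_i^2}{4km^2}\le\frac{\max_i d_i}{4m}.
\end{equation}
For $E=C$ this reads $E_{sample}\le k/(4n)$. By symmetry $\cov(f(x_e),U_{f,C})$ does not depend on $e$, so $\cov(U_{f,E},U_{f,C})=\var U_{f,C}$. Hence, for fixed $E$,
\begin{equation}\label{eq:pyth}
\esp(U_{f,E}-U_{f,C})^2=\var U_{f,E}-\var U_{f,C}.
\end{equation}
Each $U_{f,E}$ has mean $U_f$. Averaging \eqref{eq:overlap} and \eqref{eq:pyth} over $E$ and adding the noise proves (d).

\subsection{The effect of subsampling on average}

Let $T(E)=\sum\zeta_{|e\cap e'|}$, summed over ordered pairs of distinct edges of $E$.

\begin{claim}\label{cl:avg}
Under either hypothesis of (e), $\displaystyle\esp\,T(E)\le\frac{m(m-1)}{N(N-1)}\,T(C)$.
\end{claim}

\begin{proof}
The right side is the average of $T$ over all $m$-subsets of $C$. If $k=2$, then $T(E)=\zeta_1\sum_i d_i(d_i-1)$. By convexity a balanced graph minimizes this, and a minimum is at most an average.

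Now let $E\sim\UB$. Let $q_j$ be the probability that $E$ contains two given distinct $k$-sets with $j$ common elements. Lemma~\ref{lem:mono} below shows that $q_j$ is nonincreasing. Let $R$ be the overlap of a uniform pair of distinct $k$-sets, and $R'$ an independent copy. Taking expectations in $(q_R-q_{R'})(\zeta_R-\zeta_{R'})\le0$ gives $\esp[q_R\zeta_R]\le\esp q_R\,\esp\zeta_R$. Thus
\[
\esp\,T(E)=N(N-1)\,\esp[q_R\zeta_R]\le\esp[q_R]\,T(C)=\frac{m(m-1)}{N(N-1)}\,T(C).\qedhere
\]
\end{proof}

Since $T(C)\ge0$, the claim gives $\esp\,T(E)/m^2\le T(C)/N^2$. Part (e) now follows from \eqref{eq:overlap} and \eqref{eq:pyth}:
\[
E_{inc}=\zeta_k\Big(\frac1m-\frac1N\Big)+\frac{\esp\,T(E)}{m^2}-\frac{T(C)}{N^2}\le\frac{N-m}{4mN}.
\]

\section{Balanced sampling}\label{app:bal}

Fix vertices $u\ne v$. For each $(k-1)$-set $A$ containing neither, put
\[
s_A=\indic[A+u\in E]-\indic[A+v\in E],\qquad\text{so that}\qquad d_u-d_v=\sum_A s_A.
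\]
Call $A$ \emph{active} if $s_A\ne0$, and let $L$ be the number of active sets.

Balanced hypergraphs exist for every $m$. Indeed, if $d_u\ge d_v+2$ then some $s_A$ equals $1$, and replacing $A+u$ by $A+v$ decreases $\sum_i d_i^2$. So $\UB$ is well defined, and each attempt of $\BS$ succeeds with positive probability.

\begin{lemma}\label{lem:mono}
For $E\sim\UB$, we have $q_{j+1}\le q_j$ whenever both are defined.
\end{lemma}

\begin{proof}
Write two $k$-sets with overlap $j\le k-2$ as $A+u$ and $B+v$, where $u\ne v$ lie outside $A\cup B$. Then $A\ne B$ and $|A\cap B|=j$, so expanding the product gives
\[
\esp[s_As_B]=2q_{j+1}-2q_j.
\]
Condition on the family of active sets, and on all of $E$ except the signs of those sets. Changing the signs preserves $|E|$, the sum $d_u+d_v$ and every other degree. It therefore preserves balance exactly when the new signs sum to $0$ or $\pm1$. So the $L$ signs are uniform subject to this constraint, and in particular exchangeable. If $L\ge2$, let $\rho$ be the conditional mean of the product of two of them. The square of their sum is at most $1$, so
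\begin{equation}\label{eq:rho}
L+L(L-1)\rho\le1,\qquad\text{and hence}\qquad -1\le\rho\le0.
\end{equation}
The conditional mean of $s_As_B$ is $\rho$ if both sets are active, and $0$ otherwise. Thus $\esp[s_As_B]\le0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Assume $\lambda_{\max}(\Gamma)>0$, and let $w$ be a corresponding eigenvector. It is not constant, so some transposition $\tau=(u\,v)$ changes it. Since $\Gamma$ commutes with $\tau$, we may replace $w$ by $w-w\circ\tau$ and assume $w\circ\tau=-w$. With $a_A=w_{A+u}$, we then have $\sum_{e\in E}w_e=\sum_A a_As_A$ and $\|w\|^2=2\sum_A a_A^2$.

We check that
\[
\esp\Big(\sum_A a_As_A\Big)^2\le2c\;\esp\sum_{A\text{ active}}a_A^2.
\]
For $c=D$ this is Cauchy--Schwarz, since $L\le d_u+d_v\le2D$. For $\UB$, condition as in Lemma~\ref{lem:mono}, taking $\rho=0$ if $L\le1$. The conditional second moment is $(1-\rho)\sum a_A^2+\rho(\sum a_A)^2$, with sums over active sets, and \eqref{eq:rho} bounds it by $2\sum a_A^2$.

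If $A$ is active, then one of $A+u$, $A+v$ is present and one is absent. This has probability at most $2\min\{m,N-m\}/N$. Hence
\[
\lambda_{\max}(\Gamma)\|w\|^2=\var\Big(\sum_{e\in E}w_e\Big)\le\frac{2c\min\{m,N-m\}}N\,\|w\|^2,
\]
and \eqref{eq:quad} gives the first inequality. The second follows from $\min\{a,b\}\le2ab/(a+b)$.
\end{proof}

\paragraph{Drawing $\UB$}
One can use the configuration model \cite{bollobas}. Choose a balanced degree sequence with sum $km$ uniformly, list each vertex $i$ exactly $d_i$ times, shuffle the list, and cut it into $m$ blocks of length $k$. Restart unless the blocks are $m$ distinct $k$-sets. Each balanced hypergraph arises from $m!(k!)^m$ equally likely lists, so the output is uniform. This step uses no private data. It may restart many times when $k$ or $D$ is large, and we claim no bound on its running time.

\section{Counterexamples}\label{app:counter}

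\paragraph{Fixed data, degree 2}
Let $n\equiv1\pmod4$, $\theta=0$ and $m<N$. Take $x_i=i$, and let $f$ be the adjacency function of an $\frac{n-1}2$-regular graph. For instance, join points of an $n$-cycle at distance at most $\frac{n-1}4$. Then $y_e=\pm\frac12$ and $My=0$. In the proof of Claim~\ref{cl:trace} we have $\mu=0$, so
\[
E_{inc}(x)=\frac{\lambda N}{4m^2}=\frac{N-m}{4m(N-n)}>\frac{N-m}{4m(N-1)}.
\]
Thus (c) is attained, and \eqref{eq:claimed} fails for every admissible sampler.

The case $n=m=5$ can be checked by hand. The twelve $5$-cycles share $5,3,2,0$ edges with a fixed one, with multiplicities $1,5,5,1$. The variance is $1/20$, against a claimed $1/36$.

\paragraph{Fixed data, degree 3}
For $n=6$ and $m=2$, an admissible $E$ is uniform among the ten pairs of complementary triples. Take $x_i=i$, and let $f$ be $1$ on five of these pairs and $0$ on the others. Then $E_{inc}(x)=1/4$. This attains Proposition~\ref{prop:fixed} and exceeds the claimed $9/76$.

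\paragraph{Regularity alone does not give (e) in degree 3}
Let $n=m=12$. Split the vertices at random into three groups of four, and let $E$ consist of the triples inside the groups. Let the $x_i$ be fair bits, and let $f$ indicate that its three arguments agree. Then $(\zeta_1,\zeta_2,\zeta_3)=(0,\frac1{16},\frac3{16})$, and
\[
E_{inc}=\frac{\zeta_3+3\zeta_2}{12}-\frac{\zeta_3+27\zeta_2}{220}=\frac1{44}>\frac1{4m}.
\]

\paragraph{The noise term}
Part (b) is an equality, and $D/m>k/n$ whenever $\theta>0$.

\paragraph{The finite-sample term}
Let $x_i$ consist of a uniform number in $[0,1]$ and an independent fair bit. Let $f$ return the bit attached to the smallest number. Two tuples with overlap $j$ select the same instance with probability $j/(2k-j)$, and otherwise return independent bits. So $\zeta_j=j/(4(2k-j))\ge j/(8k)$. The equality in \eqref{eq:overlap} then gives $E_{sample}\ge k/(8n)$, which exceeds $4/n$ for $k>32$.

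\end{document}
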